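\documentclass[preprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cl}[1]{\overline{\mathcal{N}}(#1)}
\newcommand{\Aff}{\mathsf{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bb}{\bm{b}}
\newcommand{\Imin}{I_{\cap}^{\min}}
\newcommand{\Ipm}{I_{\cap}^{\mathrm{PM}}}
\newcommand{\Ibroja}{I_{\cap}^{\mathrm{BROJA}}}

\begin{document}

\title{Which Interactions in a Gaussian Network\\ Can an Information Decomposition Detect?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
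We determine when partial information decomposition (PID) and related methods can nominate the edges of an interaction network.
The predictors are Gaussian, and the response is a sum of arbitrary continuous, square-integrable pairwise kernels and Gaussian noise.
We treat all population statistics that ignore the labeling of the response and are continuous in a natural information distance.
These include mutual information and the $\Imin$, $\Ipm$ and $\Ibroja$ atoms.
For independent predictors, we prove that such statistics of a given set of sources detect exactly the edges at nodes whose whole neighborhood lies in that set.
If there is no such node, the networks on the given graph approximate every possible information structure.
In particular, no bivariate statistic of this kind is both sensitive and specific for two nodes that each have another partner.
Where detection is possible, we give a statistic that vanishes precisely in the absence of interaction.
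For independent predictors and maximum degree $d$, it recovers the graph from $2d+1$ sources at a time.
With $o(d)$ sources, the margin between an interaction and its absence tends to zero, even against monotone analytic kernels.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A recurring task in network biology is to find the pairs of genes that act jointly on a phenotype.
Information measures are attractive here because they require neither a regression model nor a choice of scale for the phenotype.
Synergy networks were first built from interaction information \cite{Anastassiou,Watkinson}.
The partial information decomposition (PID) of Williams and Beer \cite{WB} later separated synergy from redundancy, and it has also been applied to gene network inference \cite{Chan}.

There are many competing PIDs, and one would like to know which of them finds true interactions.
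Milzman and Lyzinski \cite{ML} made this question precise for Gaussian predictors and a response that sums a kernel over the edges of a graph.
They sought a statistic of $(X_i,X_j,T)$ that separates edges from non-edges.
They found the signed $\Ipm$ PID \cite{FL} to be sensitive but not specific.
The unsigned $\Imin$ PID was specific, but insensitive in their simulations, and they expected $\Ibroja$ \cite{BROJA} to behave similarly.
This leaves open whether some other decomposition has both properties, and whether using more sources would help.

In this work, we answer both questions for networks whose kernels are unknown and may vary between edges.
We consider every population statistic that ignores the labeling of the response and satisfies a mild continuity requirement.
Call a node \emph{enclosed} if it and all of its interaction partners are among the sources.
For independent predictors, our main result (Theorem~\ref{thm:main}) says that these statistics see the enclosed nodes, the edges at those nodes, and nothing else about the graph.
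Any other edge can be deleted, and its informational effect reproduced to any accuracy by changing the remaining terms of the response.
This negative half holds for every covariance.

Edge nomination with independent predictors therefore has only two regimes.
If neither member of a pair is enclosed, every statistic in our class has the same closed range on edges as on non-edges.
If one member is enclosed, an explicit statistic is zero on all non-edges and positive on all edges (Theorem~\ref{thm:mod}).
We then allow a procedure to examine all small source sets together, and show that a nonvanishing margin requires sets of size proportional to the maximum degree (Theorem~\ref{thm:table} and Corollary~\ref{cor:order}).

\section{Previous Work}
\label{sec:previous}

\subsection{Synergy and Network Inference}

It is well understood that synergy and mechanistic interaction differ.
Barrett \cite{Barrett} found synergy in linear Gaussian systems, and Rosas et al.\ \cite{Rosas} distinguished higher-order behavior from higher-order mechanism.
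Nonetheless, simulations show that synergy can respond to group mechanisms \cite{Robiglio}.
James and Crutchfield \cite{JC} exhibited differently structured distributions with identical Shannon entropies; see also \cite{Menesse}.
Their example can be resolved by a PID, and so it has encouraged the search for finer measures.
Recently, Van Santen, Rosseel and Marinazzo \cite{VanSanten} argued that claims about mechanism need assumptions beyond the distribution, and that interaction depends on the scale of the response.

These works treat particular measures or particular examples.
They do not determine what a given interaction graph implies for information measures in general.
Identifiability on a fixed response scale, as studied in \cite{Kuskova}, is a different matter.
With independent predictors in our model, $i$ and $j$ interact exactly when $\E[T\mid X_i,X_j]$ is not additive.
The obstruction that we find is thus the cost of discarding the scale of $T$.

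Our positive result builds on two existing ideas.
The first is to ask whether one gene modulates the information carried by another, as in the MINDy algorithm \cite{MINDy}.
The second is the search over candidate neighborhoods of Bresler, Mossel and Sly \cite{BMS}.

\subsection{Randomized Encodings}

Our negative results use tools from cryptography.
In a private simultaneous messages protocol \cite{FKN,IK}, parties with common randomness send messages that reveal a function of their inputs and nothing more.
In an additive randomized encoding \cite{HIKR}, the parties randomize independently and only the sum of their messages is seen.
Bitansky, Erabelli, Garg and Ishai \cite{BEGI} proved that every finite function has such an encoding with arbitrarily small statistical error.
Lemmas~\ref{lem:psm} and \ref{lem:are} below are versions of these known theorems, and we claim no credit for them.

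Our contribution is three-fold.
First, we use these encodings to move an interaction onto other edges of a continuous network, with unobserved nodes supplying the randomness.
Second, we find two invariants that obstruct this at enclosed nodes, which completes the classification.
Third, we construct networks with monotone kernels that imitate a given response on all small source sets at once.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural, and $\TV$ denotes the total variation distance between laws.
The results of this section are proved in the Supplemental Material.

\subsection{Interaction Networks}

Let $\mathcal V$ be a finite set of nodes and $X\sim N(0,\Sigma)$ a vector indexed by $\mathcal V$, where $\Sigma$ is positive definite with unit diagonal.
Throughout, $\xi\sim N(0,1)$ is unobserved noise, independent of everything else.

\begin{defn}[Interaction Network]
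For a graph $G$ on $\mathcal V$, let $\cN(G)$ be the set of responses
\begin{equation}
\label{eq:model}
T=\sum_{uv\in G}g_{uv}(X_u,X_v)+\sum_{v\in\mathcal V}f_v(X_v)+\xi
\end{equation}
in which every term is continuous and square-integrable.
Nodes $u$ and $v$ \textbf{interact} if $uv\in G$ and $g_{uv}$ is not a sum of two univariate functions.
The interacting pairs form the \textbf{interaction graph} of $T$.
\end{defn}

This is a nonparametric form of the mixed interaction network of \cite{ML}.
We let the kernel vary with the edge, allow nonlinear univariate signals, and do not tie $\Sigma$ to $G$.
The noise can be regarded as the linear signal of an isolated, unobserved node.

Fix a nonempty \textbf{source set} $\cS\subset\mathcal V$, and call the other nodes \textbf{hidden}.

\begin{defn}[Enclosed and Screened Nodes]
A node $v\in\cS$ is \textbf{enclosed} in $G$ if it has no hidden neighbor in $G$.
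It is \textbf{screened} if $(\Sigma^{-1})_{vw}=0$ for every hidden $w$.
\end{defn}

Every source is screened when the predictors are independent.
Every enclosed node is screened when $X$ is Markov with respect to $G$.

\subsection{Information Statistics}

A \textbf{target} is any variable $T$ with values in a standard Borel space, jointly distributed with $X_\cS$, such that $I(T;X_\cS)<\infty$.
Every response (\ref{eq:model}) is a target.
We call $T'$ a \textbf{refinement} of $T$ if, for some map $D$, the pair $(X_\cS,D(T'))$ has the law of $(X_\cS,T)$ and $T'\perp X_\cS\mid D(T')$.
Examples are one-to-one relabelings of $T$, with or without independent noise appended.

A \textbf{binning} is a nondecreasing map $b:\R\to\{0,\dots,q-1\}$, $q\geq2$, whose level sets have positive length.
We write $b_v=b(X_v)$ and $\bb=(b_v)_{v\in\cS}$.
A target is \textbf{finite} if it takes finitely many values and its conditional law given $X_\cS$ depends only on $\bb$, for some binning.

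Let $\mu$ be the law of $X_\cS$.
Following Blackwell \cite{Blackwell}, we describe a target by its random posterior density
\[
L_T(x)=\frac{p(x\mid T)}{p(x)}\in L^1(\mu).
\]
Its law records what $T$ reveals about the sources and forgets how the values of $T$ are named.

\begin{defn}[Information Statistic]
For targets $T$ and $T'$, let
\begin{align*}
d_\cS(T,T')&=\inf\E\,\|L_T-L_{T'}\|_{L^1(\mu)},\\
\Delta_\cS(T,T')&=d_\cS(T,T')+\max_{A\subset\cS}|I(T;X_A)-I(T';X_A)|,
\end{align*}
where the infimum is over couplings of $T$ and $T'$.
An \textbf{information statistic} on $\cS$ is a real function of targets that is continuous for the pseudometric $\Delta_\cS$.
We write $\cl G$ for the $\Delta_\cS$-closure of $\cN(G)$.
\end{defn}

An information statistic may use the numerical values of the predictors in any way.
It need not be nonnegative or satisfy any PID axiom.

For $A\subset\cS$, let $L_T^A$ be the $\mu$-conditional expectation of $L_T$ given $x_A$, and let $p_A$ be the density of $X_A$.
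The continuous redundancies of \cite{ML}, for sources $X_{A_1},\dots,X_{A_r}$, are
\begin{align*}
\Imin&=\E\min_k\int L_T^{A_k}\log L_T^{A_k}\,d\mu,\\
\Ipm&=\E\int L_T\max_k\log\big(p_{A_k}L_T^{A_k}\big)\,d\mu-\int\max_k\log p_{A_k}\,d\mu .
\end{align*}
For two sources $X$ and $Y$, the redundancy of \cite{BROJA,Pakman} is $\Ibroja=I(T;X)+I(T;Y)-I_\cup$.
Here $I_\cup$ is the infimum of $I(T;X',Y')$ over joint laws with $(T,X')\sim(T,X)$ and $(T,Y')\sim(T,Y)$.

\begin{proposition}
\label{prop:pid}
The mutual informations $I(T;X_A)$ for $A\subset\cS$, the atoms of the $\Imin$ and $\Ipm$ PIDs, and the atoms of the bivariate $\Ibroja$ PID are information statistics on $\cS$.
\end{proposition}

Continuity of PIDs on fixed finite alphabets is studied in \cite{Rauh}.
We will establish convergence of targets with the following criteria.

\begin{lemma}[Convergence of Targets]
\label{lem:conv}
\leavevmode
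\begin{enumerate}
\item[(i)] Suppose $(X_\cS,D_n(T_n))\to(X_\cS,T)$ in total variation for some maps $D_n$, and $\limsup I(T_n;X_\cS)\le I(T;X_\cS)$.
Then $\Delta_\cS(T_n,T)\to0$.
In particular, refinements are at distance zero, and $aV+\xi\to V$ as $a\to\infty$ for any integer-valued target $V$.
\item[(ii)] Suppose the law of $F_n$ given $X_\cS=x$ converges weakly to that of $F$ for a.e.\ $x$, and $\E F_n^2\to\E F^2<\infty$.
Then $\Delta_\cS(F_n+\xi,F+\xi)\to0$.
\item[(iii)] Finite targets are dense among all targets.
\item[(iv)] If $B$ has a fixed law on a finite set and $\TV((B,T_n),(B,T_n'))\to0$, then $I(T_n;B)-I(T_n';B)\to0$.
\item[(v)] Let $T$ be a finite target with bins $\bb$, and let $\hat T_n$ be refinements of $T$.
If $\TV((\bb,T_n),(\bb,\hat T_n))\to0$ and $I(T_n;X_\cS\mid\bb)\to0$, then $\Delta_\cS(T_n,T)\to0$.
\end{enumerate}
\end{lemma}

\subsection{Two Encodings}

\begin{lemma}[Common Randomness \cite{FKN,IK}]
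\label{lem:psm}
For every finite target $T$, there are a finite-valued variable $R$, independent of $X$, and positive integer-valued functions $\phi_v$ such that $\sum_{v\in\cS}\phi_v(b_v,R)$ is a refinement of $T$.
\end{lemma}

\begin{lemma}[Independent Randomness \cite{BEGI}]
\label{lem:are}
Let $f:\mathcal X\times\mathcal Y\to\mathcal O$ be a map of finite sets, and let $\eta>0$.
There are independent finite-valued random vectors $(\alpha_x)_{x\in\mathcal X}$ and $(\beta_y)_{y\in\mathcal Y}$ with integer entries, and laws $(\Lambda_o)_{o\in\mathcal O}$ on $\Z$ with disjoint supports, such that
\[
\TV(\alpha_x+\beta_y,\Lambda_{f(x,y)})\le\eta\quad\text{for all }x,y.
\]
\end{lemma}

\section{What a Source Set Reveals about the Interaction Graph}
\label{sec:main}

\subsection{The Classification}

The set $\cl G$ describes all the constraints that $G$ places on the information statistics of $\cS$.
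Our main result compares these sets.

\begin{theorem}[Classification of Interaction Graphs]
\label{thm:main}
Fix $\Sigma$ and $\cS$, and let $G$ and $G'$ be graphs on $\mathcal V$.
\begin{enumerate}
\item[(a)] If every edge of $G'$ that meets an enclosed node of $G$ is an edge of $G$, then $\cl{G'}\subset\cl G$.
\item[(b)] If $G$ has no enclosed node, then $\cl G$ contains every target.
\item[(c)] If every enclosed node of $G$ is screened, then the converses of (a) and (b) hold.
\end{enumerate}
In particular, for independent predictors, $\cl G=\cl{G'}$ if and only if $G$ and $G'$ have the same enclosed nodes and the same edges at those nodes.
\end{theorem}

Part (b) applies even when $G$ is a matching that joins each source to its own hidden node.
The sources then lie in different components of the graph, and yet they can display the information structure of any mechanism, of any order.
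For edge nomination, we obtain the following dichotomy.

\begin{corollary}[Edge Nomination]
\label{cor:edge}
Let $i,j\in\cS$ be distinct and non-adjacent in $G$.
Let $\mathcal H_0$ and $\mathcal H_1$ be the sets of responses with interaction graphs $G$ and $G+ij$, respectively.
\begin{enumerate}
\item[(a)] If $i$ or $j$ is both enclosed and screened, some information statistic on $\cS$ is zero throughout $\mathcal H_0$ and positive throughout $\mathcal H_1$.
\item[(b)] If neither $i$ nor $j$ is enclosed, then $\mathcal H_0$ and $\mathcal H_1$ have the same closure.
Thus every information statistic on $\cS$ that vanishes on $\mathcal H_0$ also vanishes on $\mathcal H_1$.
\end{enumerate}
For independent predictors, these two cases are exhaustive.
\end{corollary}

In case (b), any finite list of PID atoms computed under $\mathcal H_1$ can be matched under $\mathcal H_0$, to any accuracy, by a single network.
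When $\cS=\{i,j\}$, this case occurs as soon as $i$ and $j$ each have one other partner.

\subsection{Detection at an Enclosed Node}

For $x,x'\in\R^\cS$, the Hellinger affinity between the conditional laws of $T$ given $x$ and given $x'$ is
\[
\Aff_T(x,x')=\E\sqrt{L_T(x)L_T(x')} .
\]
It measures how hard it is to tell $x$ from $x'$ by observing $T$.
Given a coupling of two targets, put $e(x)=\E|L_T(x)-L_{T'}(x)|$.
Since $\E L_T(x)=\E L_{T'}(x)=1$ and $(\sqrt s-\sqrt t)^2\le|s-t|$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:aff}
|\Aff_T(x,x')-\Aff_{T'}(x,x')|\le\sqrt{e(x)}+\sqrt{e(x')}
\end{equation}
for $x,x'$ outside a null set.

\begin{defn}[Modulation]
For distinct $i,j\in\cS$, write points of $\R^\cS$ as $(x_i,x_j,z)$.
The \textbf{modulation} of $j$ by $i$ is
\[
M^\cS_{ij}(T)=\E\,\big|\Aff_T\big((U,V,Z),(U,V',Z)\big)-\Aff_T\big((U',V,Z),(U',V',Z)\big)\big|,
\]
where $U,U',V,V'$ and the coordinates of $Z$ are independent standard Gaussians.
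\end{defn}

Thus $M^\cS_{ij}$ asks whether the level of $i$ changes how well the response resolves two levels of $j$.
By (\ref{eq:aff}), we have $|M^\cS_{ij}(T)-M^\cS_{ij}(T')|\le4\int\sqrt e\,d\mu_0$, where $\mu_0$ is the standard Gaussian measure.
As $e\le2$ and $\mu_0\ll\mu$, modulation is an information statistic.
For independent predictors,
\begin{equation}
\label{eq:holder}
|M^\cS_{ij}(T)-M^\cS_{ij}(T')|\le4\sqrt{d_\cS(T,T')}.
\end{equation}

\begin{theorem}[Modulation Is Sensitive and Specific]
\label{thm:mod}
Let $T\in\cN(G)$, let $i$ be enclosed in $G$ and screened, and let $j\in\cS\setminus\{i\}$.
Then $M^\cS_{ij}(T)=0$ if and only if $i$ and $j$ do not interact.
\end{theorem}

Nothing is assumed about the neighbors of $j$, and the kernels need not be generic.

\begin{proof}
Because $i$ is enclosed, the terms of (\ref{eq:model}) that involve $x_i$ are functions of the sources alone.
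Write their sum as $g(x_i,x_j)+g_0(x_i,z)$, where $g=g_{ij}$ if $ij\in G$ and $g=0$ otherwise.
Because $i$ is screened, the conditional law of the hidden nodes does not depend on $x_i$.
Hence
\begin{equation}
\label{eq:shift}
\sqrt{p(t\mid u,v,z)}=\psi_{v,z}\big(t-g(u,v)-g_0(u,z)\big),
\end{equation}
where $\psi_{v,z}^2$ is the conditional density of $\xi$ plus the remaining terms.

We need two properties of $\psi_{v,z}$.
First, the hidden vector is a linear function of $(v,z)$ plus an independent Gaussian vector, and the kernels are continuous.
Dominated convergence and Scheff\'e's lemma then show that $(v,z)\mapsto\psi_{v,z}$ is continuous in $L^2(\R)$.
Second, a mixture of unit-variance Gaussians has Fisher information at most one, so the derivative in $t$ satisfies $0<\|\dot\psi_{v,z}\|_2\le1/2$.
Together these imply that $\dot\psi_{v',z}\to\dot\psi_{v,z}$ weakly in $L^2$ as $v'\to v$.

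Fix $z$ and suppress it.
By (\ref{eq:shift}),
\begin{equation}
\label{eq:Psi}
\Aff_T\big((u,v),(u,v')\big)=\Psi_{v,v'}\big(g(u,v)-g(u,v')\big),
\qquad
\Psi_{v,v'}(\delta)=\int\psi_v(t-\delta)\psi_{v'}(t)\,dt .
\end{equation}
If $g$ is additive, this does not depend on $u$, and $M^\cS_{ij}(T)=0$.

Conversely, suppose $M^\cS_{ij}(T)=0$.
By continuity, (\ref{eq:Psi}) is constant in $u$ for every $v,v'$.
The function $\Psi_{v,v'}$ is twice continuously differentiable, and
\[
\Psi_{v,v'}''(\delta)=-\int\dot\psi_v(t-\delta)\dot\psi_{v'}(t)\,dt\longrightarrow-\|\dot\psi_v\|_2^2<0
\quad\text{as }(v',\delta)\to(v,0),
\]
since the first factor converges strongly and the second weakly.
So for each $v$ there is $\delta_0>0$ such that $\Psi_{v,v'}$ is strictly concave on $[-\delta_0,\delta_0]$ whenever $|v'-v|\le\delta_0$.

Fix $u_0<u_1$.
For $v'$ close enough to $v$, the continuous function $u\mapsto g(u,v)-g(u,v')$ maps $[u_0,u_1]$ into $[-\delta_0,\delta_0]$.
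Its image is an interval on which a strictly concave function is constant, and is therefore a single point.
It follows that $v\mapsto g(u_1,v)-g(u_0,v)$ is locally constant, hence constant.
As $u_0$ and $u_1$ were arbitrary, $g$ is additive.
\end{proof}

Modulation detects edges between two sources.
To detect an edge from a source to a hidden node, we need a second invariant.

Let $\epsilon_1,\epsilon_2,\epsilon_3$ be the standard basis of $\R^3$.
Let $\epsilon_4,\epsilon_5,\epsilon_6$ be the three vectors $(\epsilon_k+\epsilon_l)/\sqrt2$ with $k<l\le3$.
Partition $\R$ into intervals $J_1,\dots,J_6$ of positive length, and define a target $T_i^*\in\{1,2,3\}$ by
\[
\Prob(T_i^*=t\mid X_\cS)=\epsilon_k(t)^2\quad\text{when }X_i\in J_k .
\]

\begin{proposition}
\label{prop:six}
If $i$ is enclosed in $G$ and screened, then $T_i^*\notin\cl G$.
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the compact set of matrices $(\E\,\zeta_k\bar\zeta_l)_{k,l\le6}$, where $\zeta_1,\dots,\zeta_6$ are random complex numbers of modulus one.
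Let $T\in\cN(G)$, and let $x^1,\dots,x^6\in\R^\cS$ differ only in coordinate $i$.
As in (\ref{eq:shift}), the functions $\sqrt{p(\cdot\mid x^k)}$ are translates $\psi(\cdot-a_k)$ of one unit vector $\psi\in L^2$.
By Plancherel's theorem,
\[
\Aff_T(x^k,x^l)=\int e^{\mathrm i\theta(a_k-a_l)}|\hat\psi(\theta)|^2d\theta ,
\]
so this matrix of affinities lies in $\mathcal C$.

Suppose that $T_n\in\cN(G)$ converge to $T_i^*$.
Along a subsequence, the corresponding functions $e$ in (\ref{eq:aff}) tend to zero almost everywhere.
By Fubini's theorem, we can choose the six points outside the exceptional set, with $x_i^k\in J_k$.
The limiting affinities are $\langle\epsilon_k,\epsilon_l\rangle$.
Therefore $\E\,\zeta_k\bar\zeta_l=\langle\epsilon_k,\epsilon_l\rangle$ for some unimodular $\zeta_k$.

Every linear relation among the $\epsilon_k$ then holds almost surely among the $\zeta_k$.
Hence $|\zeta_k+\zeta_l|=\sqrt2$ for $k<l\le3$.
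This makes $\zeta_1,\zeta_2,\zeta_3$ pairwise orthogonal unit vectors in the plane, which is impossible.
\end{proof}

\subsection{Rerouting an Interaction through Hidden Nodes}

We first show that hidden nodes can supply fresh randomness, whatever their correlations and other effects.
A \emph{step function} is constant on each cell of a finite partition into rectangles.

\begin{lemma}
\label{lem:digits}
Let $w,w'$ be hidden nodes, possibly equal.
Let $A$ consist of nodes equal or adjacent in $G$ to $w$, and let $A'$ be such a set for $w'$.
Let $U,U'$ be independent uniform variables on $[0,1)$, independent of $X$.
If $F(X)+\xi\in\cN(G)$ and $\alpha_v,\beta_v$ are step functions, then
\[
F(X)+\sum_{v\in A}\alpha_v(X_v,U)+\sum_{v\in A'}\beta_v(X_v,U')+\xi\ \in\ \cl G .
\]
\end{lemma}

\begin{proof}
Let $U_n$ and $U_n'$ be the fractional parts of $nX_w$ and $n^2X_{w'}$.
Given $X_\cS=x$, the hidden vector $X_{\cS^c}$ is a nondegenerate Gaussian, and its characteristic function vanishes at infinity.
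So for all $\theta$ and all integers $(k,k')\ne(0,0)$,
\[
\E\big[\exp\big(\mathrm i\langle\theta,X_{\cS^c}\rangle+2\pi\mathrm i(kU_n+k'U_n')\big)\mid X_\cS=x\big]\to0 .
\]
Thus $(X_{\cS^c},U_n,U_n')$ converges in conditional law to $(X_{\cS^c},U,U')$.

Replace $(U,U')$ by $(U_n,U_n')$ in the stated response.
The step functions are bounded and almost everywhere continuous, and $F$ is continuous and square-integrable.
Hence the conditional laws converge, and the second moments converge by uniform integrability.
Lemma~\ref{lem:conv}(ii) gives convergence in $\Delta_\cS$.

For fixed $n$, each added term is a bounded measurable function of one node or of the two ends of an edge of $G$.
Approximate it almost everywhere by uniformly bounded continuous functions, and apply Lemma~\ref{lem:conv}(ii) again.
\end{proof}

An encoding of $g_{ij}$ cannot simply be substituted for $g_{ij}$, because that would reveal this term separately from the rest of the response.
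We avoid this by subtracting a random mask inside the encoding and adding the same mask outside it.

\begin{proposition}[Rerouting]
\label{prop:reroute}
If neither $i$ nor $j$ is enclosed in $G$, then $\cN(G+ij)\subset\cl G$.
Here $i$ and $j$ may be sources or hidden nodes.
\end{proposition}

\begin{proof}
Write a member of $\cN(G+ij)$ as $T=g(X_i,X_j)+F(X)+\xi$, with $F(X)+\xi\in\cN(G)$.
Approximate $g$ by rational-valued step functions, in $L^2$ and almost everywhere.
By Lemma~\ref{lem:conv}(ii), it suffices to treat
\[
T=\delta\,\gamma(B)+F(X)+\xi,\qquad B=(b_i,b_j),
\]
where $b$ is a binning, $\delta>0$, and $\gamma$ is integer-valued with $|\gamma|\le K$.

Let $R$ be uniform on $\{1,\dots,n\}$, independent of $X$, and put $V=\gamma(B)-R$.
Apply Lemma~\ref{lem:are} with $\eta=1/n$ to the map $(b_i,(b_j,R))\mapsto V$, taking $\mathcal O=\Z\cap[-K-n,K]$.
With $\alpha,\beta$ independent of $(X,R)$, set $Z=\alpha_{b_i}+\beta_{(b_j,R)}$ and
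\begin{equation}
\label{eq:reroute}
T_n=F(X)+\big[a_n\alpha_{b_i}\big]+\big[a_n\beta_{(b_j,R)}+\delta R\big]+\xi=T-\delta V+a_nZ .
\end{equation}
Here $a_n$ is so large that $\Prob(|F(X)+\delta R+\xi|\ge a_n/2)\le1/n$.

The first bracket can be written as a step function of $(X_i,U)$, and the second as a step function of $(X_j,U')$.
Each of $i$ and $j$ is hidden or has a hidden neighbor in $G$.
So $T_n\in\cl G$ by Lemma~\ref{lem:digits}.
It remains to verify the two hypotheses of Lemma~\ref{lem:conv}(i).

Rounding $T_n/a_n$ recovers $Z$ with probability at least $1-1/n$.
The laws $\Lambda_o$ have disjoint supports, so $Z$ identifies $V$ with probability at least $1-1/n$.
By (\ref{eq:reroute}), some function of $T_n$ therefore equals $T$ with probability at least $1-2/n$.

Next, $T_n$ is a function of $(T,V,Z)$, and $(V,Z)$ is independent of $(X,\xi)$ given $B$.
Hence
\[
I(T_n;X_\cS)\le I(T;X_\cS)+I(V,Z;X_\cS,T)\le I(T;X_\cS)+I(V,Z;B).
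\]
Given $B$, the law of $V$ is within $K/n$ of that of $-R$.
Given $(B,V)$, the law of $Z$ is within $1/n$ of $\Lambda_V$.
So the conditional law of $(V,Z)$ is within $(K+1)/n$ of a law that does not depend on $B$.
By Lemma~\ref{lem:conv}(iv), $I(V,Z;B)\to0$.
\end{proof}

\subsection{Proof of the Classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Add the edges of $G'\setminus G$ to $G$ one at a time.
None of them meets an enclosed node, and adding edges creates no new enclosed nodes.
By Proposition~\ref{prop:reroute}, $\cl{G'}\subset\cl{G\cup G'}=\cl G$.

(b) Since $\cS$ is nonempty and has no enclosed node, there is a hidden node $w$.
Let $G'$ join $w$ to every source.
For a finite target $T$, take $\phi_v$ and $R$ from Lemma~\ref{lem:psm}, and write $R$ as a step function of $U$.
By Lemma~\ref{lem:digits}, the target $a\sum_v\phi_v(b_v,R)+\xi$ lies in $\cl{G'}$.
It converges to $T$ as $a\to\infty$, by Lemma~\ref{lem:conv}(i).
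Finite targets are dense, so $\cl{G'}$ contains every target.
By (a), so does $\cl G$.

(c) Let $i$ be enclosed in $G$.
Proposition~\ref{prop:six} gives the converse of (b).
For the converse of (a), suppose that $ij\in G'\setminus G$.

If $j\in\cS$, then $M^\cS_{ij}$ vanishes on $\cl G$, by Theorem~\ref{thm:mod} and continuity.
It is positive at $X_iX_j+\xi\in\cN(G')$, by the same theorem applied to the graph whose only edge is $ij$.

If $j$ is hidden, realize $T_i^*$ as a step function of $(X_i,U)$.
Then $aT_i^*+\xi\in\cl{G'}$ by Lemma~\ref{lem:digits}, and so $T_i^*\in\cl{G'}$.
By Proposition~\ref{prop:six}, $T_i^*\notin\cl G$.

The last assertion follows by applying (a) and its converse in both directions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edge}]
Part (a) is Theorem~\ref{thm:mod}.
For (b), adding a small multiple of $x_ux_v$ to an additive kernel makes it non-additive.
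By Lemma~\ref{lem:conv}(ii), $\mathcal H_0$ and $\mathcal H_1$ are thus dense in $\cN(G)$ and $\cN(G+ij)$.
These two sets have the same closure by Proposition~\ref{prop:reroute}.
\end{proof}

\subsection{Example: A Star Network}

In Network A of \cite{ML}, the interaction graph is a star with hub $Y$ and spokes $X_1,\dots,X_4$.
The source set $\{X_1,X_2\}$ encloses no node.
As the kernels vary, these two non-interacting spokes can therefore approximate the $\Imin$, $\Ipm$ and $\Ibroja$ atoms of any target.
This holds for every nondegenerate covariance, including the one used in \cite{ML}.

Now take independent predictors.
The set $\{X_1,Y\}$ encloses $X_1$, so its modulation is positive for any non-additive kernel, such as the sigmoidal switch $y/(1+e^{-x})$.
The set $\{X_1,X_2,Y\}$ also encloses $X_1$, and there the modulation of $X_2$ by $X_1$ is exactly zero.
Adding the hub as a third source thus makes the spoke pair testable.

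\section{The Number of Sources Needed for Network Inference}
\label{sec:order}

Theorem~\ref{thm:main} concerns one source set at a time.
In practice, one computes a table of atoms for all pairs and compares its entries.
One might also hope that monotone kernels, which model pure activation, behave better.
The next result shows that neither feature removes the difficulty when degrees are large.

\subsection{Imitation on All Small Source Sets}

\begin{theorem}[Simultaneous Imitation]
\label{thm:table}
Let $Y=(Y_1,\dots,Y_m)$ be a nondegenerate Gaussian vector with standard marginals.
Let $T$ satisfy $I(T;Y)<\infty$, and let $\varepsilon>0$.
There are $c>0$ and $N_0$ with the following property.

For $N\ge N_0$, let $W_1,\dots,W_N$ be independent standard Gaussians, independent of $(Y,T)$.
Then there are bounded real-analytic kernels $g_1,\dots,g_m$, with strictly positive first partial derivatives, such that
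\[
T'=\sum_{i=1}^m\sum_{l=1}^Ng_i(Y_i,W_l)+\xi
\]
satisfies $\Delta_\cS(T,T')\le\varepsilon$ for every source set $\cS$ containing at most $cN$ of the $W_l$.
When $m=2$, a single kernel $g$ suffices, with $g_1(y,w)=g(y,w)$ and $g_2(y,w)=g(w,y)$.
\end{theorem}

We call the $Y_i$ hubs and the $W_l$ spokes.
For example, let $T$ be a noisy sigmoidal interaction of two hubs.
In the network of $T'$, the hubs do not interact.
Nevertheless, its table of bivariate atoms is uniformly close to that of one sigmoidal edge among $N$ irrelevant genes.
This network uses a single kernel on directed edges, as in \cite{ML}.

In the proof, only a few spokes are active in any realization.
Some active spokes carry an encoding of $T$, and a random priority ensures that only one encoding can be read.
The other active spokes add noise that conceals the terms needed for monotonicity.

\begin{proof}
Write $\Delta_Y$ for the distance on the set of hubs.

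\emph{Step 1: reduction to the hubs.}
We claim that it suffices to arrange $\Delta_Y(T,T')\le\varepsilon/2$ and $\E|T'|\le C_0$, with $C_0$ independent of $N$.
Indeed, the maximum entropy bound then gives
\[
I(T';W\mid Y)=h(T'\mid Y)-h(\xi)\le h(T')\le\log(2eC_0)=:C_1 .
\]
Let $J$ be a set of $k$ spokes, with $1\le k\le cN$ and $c\le1$.
There are $\lfloor N/k\rfloor$ disjoint sets of this size.
They are independent given $Y$, and each carries the same information by symmetry.
Therefore
\[
I(T';W_J\mid Y)\le C_1/\lfloor N/k\rfloor\le2C_1c=:\theta .
\]
As $W\perp Y$, the same bound holds when we condition on any subset of the hubs.
Including the spokes in $J$ thus changes each mutual information with $T'$ by at most $\theta$.
By Pinsker's inequality, it changes $L_{T'}$ by at most $\sqrt{2\theta}$ in expected $L^1$ norm.
It changes nothing for $T$.
Since $\Delta_\cS$ is nondecreasing in $\cS$, we get $\Delta_\cS\le\Delta_Y+\theta+\sqrt{2\theta}$.
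A small $c$ proves the claim.

\emph{Step 2: monotone step kernels.}
By Lemma~\ref{lem:conv}(iii), we may assume that $T$ is finite, with bins $b_i=b(Y_i)\in\{0,\dots,q-1\}$.
Take $\phi_i$ and $R$ from Lemma~\ref{lem:psm}.
Fix $\eta>0$.
We will choose integers $\lambda,P,C$ in that order.

Let $Q_1,\dots,Q_P$ be distinct primes that exceed every value of $\sum_i\phi_i$, and let $Q$ be their product.
A \emph{message state} is a triple $(\tau,R,U)$.
Here the priority $\tau$ is uniform on $\{1,\dots,P\}$, the mask $U$ is uniform on $\prod_{\sigma<\tau}\Z_{Q_\sigma}$, and $R$ is independent of both.
Number the possible message states $1,\dots,K$.
For such a state $s$, define $r_i(b,s)\in\{0,\dots,Q-1\}$ by
\[
r_i(b,s)\equiv
\begin{cases}
\phi_i(b,R)&\text{if }\sigma=\tau,\\
U_\sigma&\text{if }\sigma<\tau\text{ and }i=1,\\
0&\text{otherwise}
\end{cases}
\pmod{Q_\sigma}.
\]
Add \emph{noise states} $K+1,\dots,K+C$, for which $r_i=0$, and an \emph{idle state} $0$.
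Put $\Gamma_i(b,0)=0$, and for $s\ge1$ put
\begin{align*}
\Gamma_1(b,s)&=r_1(b,s)+Q(b+s),\\
\Gamma_i(b,s)&=r_i(b,s)+Q\big(b+\min(s,K+1)\big),\qquad i>1 .
\end{align*}
Since $0\le r_i<Q$, each $\Gamma_i$ is nondecreasing in both arguments.

For $N>2\lambda$, choose a nondecreasing step function $s(\cdot)$ such that $s(W_l)$ has the following law.
With probability $\lambda/N$ it is a message state, distributed as above.
With probability $\lambda/N$ it is a uniform noise state.
Otherwise it is idle.
Set
\[
V=\sum_{i,l}\Gamma_i\big(b_i,s(W_l)\big).
\]
Then $\E|V|\le2\lambda m\max\Gamma$, where the maximum is over all $i,b,s$.
This bound does not depend on $N$.

\emph{Step 3: $V$ is nearly a refinement of $T$.}
The \emph{pattern} records which spokes are in message states, their priorities, and which spokes are in noise states.
It is independent of $Y$.
Call it good if there is a noise spoke, there is a unique message spoke of highest priority $\tau^*$, and at most $4\lambda$ spokes are not idle.
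By a union bound and Chebyshev's inequality, the pattern is bad with probability at most
\[
2e^{-\lambda}+\frac{\lambda^2}{2P}+\frac1{2\lambda}.
\]
Choose $\lambda$ and then $P$ to make this at most $\eta$.

Condition on $\bb$ and on a good pattern.
Let $\bar V=V\bmod Q$, and let $Z$ be the sum of the states of the noise spokes.
Then
\[
V=\bar V+Q(Z+H),\qquad0\le H\le4\lambda m(q+K+1),
\]
and $Z$ is independent of $(\bar V,H)$.
The sum $Z$ has an independent summand that is uniform on $C$ consecutive integers, and the bound on $H$ does not involve $C$.
For large $C$, the law of $V$ is therefore within $\eta$ of that of $\hat V=\bar V+QZ$.

The residue of $\hat V$ modulo $Q_\sigma$ is zero for $\sigma>\tau^*$.
For $\sigma=\tau^*$, it is the nonzero number $\sum_i\phi_i(b_i,R)$, where $R$ belongs to the top spoke.
For $\sigma<\tau^*$, the residues are uniform and independent of this number, because of the mask of the top spoke.
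So the highest nonzero residue of $\hat V$ is the encoding of Lemma~\ref{lem:psm}.
The remaining data, namely $\tau^*$, the lower residues and $Z$, are independent of $\bb$ and that encoding.
Hence $\hat V$, with the pattern conditioned to be good, is a refinement of $T$.

Choose $a$ with $\Prob(|\xi|\ge a/2)\le\eta$.
Conditioned on $|\xi|<a/2$, the variable $a\hat V+\xi$ is also a refinement of $T$.
Jointly with $\bb$, the variable $aV+\xi$ is within $3\eta$ of this refinement in total variation, and it depends on $Y$ only through $\bb$.
By Lemma~\ref{lem:conv}(v), $\Delta_Y(T,aV+\xi)\to0$ as $\eta\to0$, uniformly in $N>2\lambda$.

\emph{Step 4: one kernel for two hubs.}
Write $\Gamma_i[y,w]=\Gamma_i(b(y),s(w))$.
For $m=2$, put $g(u,v)=a\Gamma_1[u,v]+a\Gamma_2[v,u]$, which is nondecreasing in both arguments.
Then
\[
\sum_l\big(g(Y_1,W_l)+g(W_l,Y_2)\big)=aV+a\sum_l\big(\Gamma_2[W_l,Y_1]+\Gamma_1[W_l,Y_2]\big).
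\]
The last sum vanishes when $s(Y_1)=s(Y_2)=0$, which fails with probability at most $4\lambda/N$.
Its mean is at most $4\lambda\max\Gamma$.
Given $\bb$, the information of the new response about $Y$ is at most the entropy of $(s(Y_1),s(Y_2))$, which tends to zero as $N\to\infty$.
So Lemma~\ref{lem:conv}(v) still applies once $\eta$ is small and $N$ is large in terms of $\eta$.

\emph{Step 5: smoothing.}
For fixed $N$, convolve the kernels with a narrow Gaussian density on $\R^2$.
They become bounded and real-analytic.
Their first partial derivatives are strictly positive, since the step kernels are nondecreasing in, and depend on, each argument.
As the width tends to zero, the kernels converge boundedly almost everywhere.
Hence $\E|T'|$ converges, and so does $\Delta_Y(T,T')$ by Lemma~\ref{lem:conv}(ii).
This meets the requirements of Step 1.
\end{proof}

\subsection{Recovery of Bounded-Degree Networks}

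\begin{corollary}
\label{cor:order}
Let the predictors be independent.
\begin{enumerate}
\item[(a)] Suppose the interaction graph of $T$ has maximum degree at most $d\geq1$.
Then $i$ and $j$ interact if and only if
\[
\min_{|A|\le d}\ \max_{|A'|\le d-1}M_{ij}^{\{i,j\}\cup A\cup A'}(T)>0 ,
\]
where $A$ and $A'$ range over sets of nodes.
This uses at most $2d+1$ sources at a time.
\item[(b)] Fix a response $T$ on $m$ nodes in which $i$ and $j$ interact.
Add $d\ge m$ nodes that do not affect $T$, and define the margin
\[
\rho(k,d)=\inf_{T'}\ \max_{1\le|\cS|\le k}\Delta_\cS(T,T') .
\]
Here $T'$ ranges over networks on the $m+d$ nodes, of maximum degree at most $d$, in which $i$ and $j$ do not interact.
Then $\rho(k,d)\to0$ as $k/d\to0$, even if the kernels of $T'$ must be analytic and increasing.
For $k\ge d+m$, the margin is at least a positive constant depending only on $T$.
\end{enumerate}
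\end{corollary}

\begin{proof}
(a) If $i$ and $j$ do not interact, let $A$ be the set of neighbors of $i$.
Every source set in the maximum then encloses $i$, and each modulation is zero by Theorem~\ref{thm:mod}.
If they interact, then for any $A$ let $A'$ be the set of neighbors of $i$ other than $j$.
The same theorem shows that this modulation is positive.

(b) The limit follows from Theorem~\ref{thm:table} with $N=d$.
For the lower bound, given $T'$, let $\cS$ consist of the original $m$ nodes and the neighbors of $i$ in $T'$.
Then $|\cS|\le d+m$ and $M^\cS_{ij}(T')=0$.
On the other hand, $M^\cS_{ij}(T)$ equals the modulation $M_0$ of $T$ on its original nodes, which is positive by Theorem~\ref{thm:mod}.
By (\ref{eq:holder}), $\Delta_\cS(T,T')\ge M_0^2/16$.
\end{proof}

\section{Concluding Thoughts}
\label{sec:conclusion}

When kernels are unrestricted, the tension between sensitivity and specificity observed in \cite{ML} cannot be removed by another redundancy function, signed or unsigned, that defines an information statistic.
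What matters is the choice of sources.
For independent predictors, a pair can be tested exactly when the sources contain the neighborhood of one of its members, and modulation then tests it.

These conclusions have limits.
They concern population values, and we give no sample complexity for modulation.
The imitating kernels have a very large range and fine structure, so a PID may still work well within a restricted family such as the sigmoidal kernels.
Statistics that use the scale or order of the response lie outside our class.
These include a PID computed after coarse equal-width binning of $T$.
Discontinuous statistics also lie outside it, and we make no continuity claim for $I_\cap^{\mathrm{CCS}}$ \cite{Ince}.
However, Lemma~\ref{lem:psm} shows that any PID unchanged by refinement is imitated exactly on finite targets, by noise-free step kernels on a star with a hidden center.

Two questions remain open.
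The first is the classification when an enclosed node is not screened.
The second is whether, at a fixed degree, the full table of bivariate statistics can separate graphs by a positive margin.
Corollary~\ref{cor:order} shows that any such margin must vanish as the degree grows.

\begin{thebibliography}{99}
\bibitem{Anastassiou} D. Anastassiou, Computational analysis of the synergy among multiple interacting genes, Mol. Syst. Biol. \textbf{3}, 83 (2007).
\bibitem{Watkinson} J. Watkinson, X. Wang, T. Zheng, and D. Anastassiou, Identification of gene interactions associated with disease from gene expression data using synergy networks, BMC Syst. Biol. \textbf{2}, 10 (2008).
\bibitem{WB} P. L. Williams and R. D. Beer, Nonnegative decomposition of multivariate information, arXiv:1004.2515.
\bibitem{Chan} T. E. Chan, M. P. H. Stumpf, and A. C. Babtie, Gene regulatory network inference from single-cell data using multivariate information measures, Cell Syst. \textbf{5}, 251 (2017).
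\bibitem{ML} J. Milzman and V. Lyzinski, Signed and unsigned partial information decompositions of continuous network interactions, arXiv:2112.12316.
\bibitem{FL} C. Finn and J. T. Lizier, Pointwise partial information decomposition using the specificity and ambiguity lattices, Entropy \textbf{20}, 297 (2018).
\bibitem{BROJA} N. Bertschinger, J. Rauh, E. Olbrich, J. Jost, and N. Ay, Quantifying unique information, Entropy \textbf{16}, 2161 (2014).
\bibitem{Barrett} A. B. Barrett, Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems, Phys. Rev. E \textbf{91}, 052802 (2015).
\bibitem{Rosas} F. E. Rosas et al., Disentangling high-order mechanisms and high-order behaviours in complex systems, arXiv:2203.12041.
\bibitem{Robiglio} T. Robiglio et al., Synergistic signatures of group mechanisms in higher-order systems, arXiv:2401.11588.
\bibitem{JC} R. G. James and J. P. Crutchfield, Multivariate dependence beyond Shannon information, Entropy \textbf{19}, 531 (2017).
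\bibitem{Menesse} G. Menesse et al., Interaction-order decomposition as a unifying framework for multivariate information measures, arXiv:2612.30410.
\bibitem{VanSanten} N. Van Santen, Y. Rosseel, and D. Marinazzo, Between Hi-Fi and MMI: the overlap of redundancy and synergy in partial information decomposition, arXiv:2611.08131.
\bibitem{Kuskova} V. V. Kuskova, D. Zaytsev, and M. Coppedge, When is interaction order identifiable?, arXiv:2612.32822.
\bibitem{MINDy} K. Wang et al., Genome-wide identification of post-translational modulators of transcription factor activity in human B cells, Nat. Biotechnol. \textbf{27}, 829 (2009).
\bibitem{BMS} G. Bresler, E. Mossel, and A. Sly, Reconstruction of Markov random fields from samples: some observations and algorithms, SIAM J. Comput. \textbf{42}, 563 (2013).
\bibitem{FKN} U. Feige, J. Kilian, and M. Naor, A minimal model for secure computation, in Proc. STOC (1994).
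\bibitem{IK} Y. Ishai and E. Kushilevitz, Private simultaneous messages protocols with applications, in Proc. ISTCS (1997).
\bibitem{HIKR} S. Halevi, Y. Ishai, E. Kushilevitz, and T. Rabin, Additive randomized encodings and their applications, in Proc. CRYPTO (2023).
\bibitem{BEGI} N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai, Shuffling is universal: statistical additive randomized encodings for all functions, Cryptology ePrint Archive 2025/1442.
\bibitem{Blackwell} D. Blackwell, Equivalent comparisons of experiments, Ann. Math. Statist. \textbf{24}, 265 (1953).
\bibitem{Pakman} A. Pakman et al., Estimating the unique information of continuous variables, in Proc. NeurIPS (2021).
\bibitem{Rauh} J. Rauh, P. K. Banerjee, E. Olbrich, G. Mont\'ufar, and J. Jost, Continuity and additivity properties of information decompositions, Int. J. Approx. Reason. \textbf{161}, 108979 (2023).
\bibitem{Ince} R. A. A. Ince, Measuring multivariate redundant information with pointwise common change in surprisal, Entropy \textbf{19}, 318 (2017).
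\bibitem{BEG} N. Bitansky, S. Erabelli, and R. Garg, Additive randomized encodings from public key encryption, Cryptology ePrint Archive 2025/104.
\end{thebibliography}

\clearpage
\section{Supplemental Material}

\subsection{Convergence of Targets}

\begin{lemma}
\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] $d_\cS(T,T')\le6\,\TV((X_\cS,T),(X_\cS,T'))$.
\item[(b)] $d_\cS(T,D(T))\le\sqrt{2I(T;X_\cS\mid D(T))}$ for any map $D$.
\item[(c)] Suppose $d_\cS(T_n,T)\to0$ and $\limsup I(T_n;X_\cS)\le I(T;X_\cS)$.
Then the targets can be coupled so that, writing $L_n=L_{T_n}$ and $L=L_T$,
\[
L_n^A\to L^A\quad\text{and}\quad L_n^A\log L_n^A\to L^A\log L^A\qquad\text{in }L^1(\Prob\otimes\mu)
\]
for every $A\subset\cS$.
In particular, $\Delta_\cS(T_n,T)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\eta$ be the total variation distance, and couple $T$ and $T'$ maximally.
Disagreement has probability at most $\eta$ and contributes at most $2\eta$.
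Let $\pi,\pi'$ be the densities of $T,T'$ with respect to a common measure, and let $L_t,L_t'$ be the posteriors at the value $t$.
Agreement contributes at most
\[
\int\pi\,\|L_t-L_t'\|\le\int\|\pi L_t-\pi'L_t'\|+\int|\pi-\pi'|\le4\eta .
\]

(b) The expected divergence of the posterior given $T$ from the posterior given $D(T)$ is $I(T;X_\cS\mid D(T))$.
Apply the inequalities of Pinsker and Jensen.

(c) Glue nearly optimal couplings along $T$, so that $L_n\to L$ in $L^1(\Prob\otimes\mu)$.
Then also $L_n^A\to L^A$.
The function $\varphi(s)=1+s\log s$ is positive and convex.
Fatou's lemma and the hypothesis give $\E\int\varphi(L_n)\,d\mu\to\E\int\varphi(L)\,d\mu$.
By Scheff\'e's lemma, $\varphi(L_n)\to\varphi(L)$ in $L^1$.
By Jensen's inequality, $\varphi(L_n^A)$ is at most the conditional expectation of $\varphi(L_n)$ given $x_A$.
It is therefore uniformly integrable, and it converges in $L^1$ to $\varphi(L^A)$.
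Finally, $I(T;X_A)=\E\int L^A\log L^A\,d\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
(i) Mutual information is lower semicontinuous, so $\liminf I(D_n(T_n);X_\cS)\ge I(T;X_\cS)$.
The chain rule then gives $I(T_n;X_\cS\mid D_n(T_n))\to0$.
Parts (a) and (b) of Lemma~\ref{lem:basic} give $d_\cS(T_n,T)\to0$, and part (c) concludes.
For $aV+\xi$, divide by $a$ and round, and use data processing for the information bound.

(ii) For a.e.\ $x$, the conditional densities of $T_n=F_n+\xi$ converge pointwise.
By Scheff\'e's lemma, the joint laws with $X_\cS$ converge in total variation.
Moreover,
\[
I(T_n;X_\cS)=\tfrac12\E F_n^2-D_{\mathrm{KL}}(T_n\,\|\,\xi)-\int I(T_n;F_n\mid X_\cS=x)\,d\mu(x).
\]
Both subtracted terms are lower semicontinuous along the sequence, by weak lower semicontinuity of relative entropy and Fatou's lemma.
So (i) applies.

(iii) Regard $L_t(x)$ as a function in $L^1(\mu\otimes P_T)$.
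Condition it on an increasing, generating sequence of finite partitions, each the product of a binning of the sources and a partition of the values of $T$.
Each conditional expectation is the posterior of a finite target.
They converge in $L^1$ by the martingale convergence theorem, and their informations are at most $I(T;X_\cS)$ by Jensen's inequality.
Apply Lemma~\ref{lem:basic}(c).

(iv) Lemma~\ref{lem:basic}(a) holds with $B$ in place of $X_\cS$, by the same proof.
The mutual information is the expectation of a bounded, uniformly continuous function of the posterior of $B$, which lies in a fixed simplex.

(v) By (iv) and the chain rule, $I(T_n;X_\cS)\to I(T;\bb)=I(T;X_\cS)$.
By Pinsker's inequality, $(X_\cS,T_n)$ is within $o(1)$ of the law that has the same $(\bb,T_n)$ marginal and makes $T_n\perp X_\cS\mid\bb$.
It is therefore within $o(1)$ of $(X_\cS,\hat T_n)$.
Apply (i) with the maps that define the refinements.
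\end{proof}

\subsection{Continuity of the Three PIDs}

\begin{proof}[Proof of Proposition~\ref{prop:pid}]
Atoms are fixed linear combinations of redundancies and mutual informations, so it suffices to treat the redundancies.
Let $\Delta_\cS(T_n,T)\to0$, and use the coupling of Lemma~\ref{lem:basic}(c).

\emph{The $\Imin$ PID.}
Each specific information $\int L_n^A\log L_n^A\,d\mu$ converges in $L^1(\Prob)$.
So does the minimum of finitely many of them.

\emph{The $\Ipm$ PID.}
Let $\Theta_n=\max_k\log(p_{A_k}L_n^{A_k})$.
If $\Theta_n$ is truncated to $[-2c,2c]$, then $\E\int L_n\Theta_n\,d\mu$ converges, because the truncated function is bounded and converges in measure.
The truncation error is at most
\[
\sum_k\int\big(|\log p_{A_k}|-c\big)^+d\mu+\sum_k\E\int L_n^{A_k}\big(|\log L_n^{A_k}|-c\big)^+d\mu ,
\]
where we used $\E L_n=1$.
As $c\to\infty$, this tends to zero uniformly in $n$.
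Indeed, $\log p_{A_k}$ is integrable, the functions $L_n^{A_k}\log L_n^{A_k}$ are uniformly integrable, and $s|\log s|\to0$ as $s\to0$.
The same bound applies to $T$.

\emph{The $\Ibroja$ PID.}
Let $\omega=(T,T_n)$, and let $(X_0,Y_0)$ be admissible in the definition of $I_\cup(T)$.
Draw this pair independently of $\omega$ given $T$.
Keep it with probability
\[
\min\big\{1,\ L_n^X(X_0)/L^X(X_0),\ L_n^Y(Y_0)/L^Y(Y_0)\big\},
\]
and let $B$ indicate that it is discarded.
Put $\delta_\omega=\Prob(B=1\mid\omega)$ and $\delta=\E\delta_\omega$.
Then $\delta\le\E\|L_n^X-L^X\|+\E\|L_n^Y-L^Y\|\to0$.

Given $\omega$, the kept part has marginal densities $L_n^X-r_X$ and $L_n^Y-r_Y$, where $r_X,r_Y\ge0$ each have mass $\delta_\omega$.
When $B=1$, draw the two variables independently from $r_X/\delta_\omega$ and $r_Y/\delta_\omega$.
The resulting pair $(X_1,Y_1)$ is admissible for $T_n$.
The chain rule and conditional independence give
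\begin{align*}
I(T_n;X_1,Y_1)&\le H(B)+I(\omega;X_1,Y_1\mid B)\\
&\le2H(B)+I(T;X_0,Y_0)+\delta\,I(\omega;X_1\mid B=1)+\delta\,I(\omega;Y_1\mid B=1).
\end{align*}
Comparing with the reference measure $\mu$,
\[
\delta\,I(\omega;X_1\mid B=1)\le\E\int r_X\log\frac{r_X}{\delta_\omega}\,d\mu\le\E\int r_X\log^+r_X\,d\mu+\delta\log\frac1\delta .
\]
Since $r_X\le L_n^X$ has expected mass $\delta$, uniform integrability makes this tend to zero.
The same holds for $Y_1$, so $\limsup I_\cup(T_n)\le I_\cup(T)$.
The estimates are uniform in the admissible pair and remain valid with $T$ and $T_n$ exchanged.
This gives $I_\cup(T)\le\liminf I_\cup(T_n)$.
\end{proof}

\subsection{Construction of the Encodings}

We include proofs of the two known encoding results, in the integer form that we use.
The first is a standard masked truth table.
The second uses masking by uniform residues, as in \cite{HIKR}, together with the strategy of upgrading one-sided privacy from \cite{BEG}.
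The priority masks in Theorem~\ref{thm:table} use the same masking device.

\begin{proof}[Proof of Lemma~\ref{lem:psm}]
Identify the bins with $\Z_q$ and the values of $T$ with $\Z_p$.
Let $R$ consist of the following independent objects:
a table $f:\Z_q^\cS\to\Z_p$ whose entry $f(u)$ has the law of $T$ given $\bb=u$;
a uniform shift $s\in\Z_q^\cS$;
and uniform keys $\kappa_v:\Z_q^\cS\to\Z_p$ for $v\in\cS$.

Put $u^*=\bb+s$.
The message of source $v$ is $u_v^*$, together with the restriction of $\kappa_v$ to $\{u:u_v=u_v^*\}$.
One fixed source also sends the table
\[
\tilde f(u)=f(u-s)+\sum_v\kappa_v(u).
\]
All keys at $u^*$ are sent.
So the messages are in one-to-one correspondence with $f(\bb)$ together with three further items: $u^*$, the keys sent, and $(\tilde f(u))_{u\ne u^*}$.
Each entry with $u\ne u^*$ is masked by an unsent key that is used nowhere else.
These further items are therefore independent of $(X,f)$, and the tuple of messages refines $T$.
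Let $\phi_v$ write the message of $v$ as a positive integer in its own block of digits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:are}]
First let $\mathcal O=\mathbb F_2$.
We construct independent random sets $A_x$ and $B_y$ whose intersection encodes $f(x,y)$.

Choose $w_1,\dots,w_n\in\mathbb F_2^{\mathcal X}$ uniformly, subject to their sum being the indicator vector of $x$.
Independently choose $z_1,\dots,z_n\in\mathbb F_2$ uniformly, subject to their sum being zero.
Let
\[
A_x=\{(l,w_l):l\le n\},\qquad B_y=\{(l,w):\langle w,f(\cdot,y)\rangle+z_l=1\}.
\]
With $c_l=\langle w_l,f(\cdot,y)\rangle+z_l$, the intersection is $\{(l,w_l):c_l=1\}$.
The vector $c$ is independent of $(w_l)$ and uniform among vectors of parity $f(x,y)$.
Any $n-1$ of the $w_l$ are independent and uniform, and all $c_l$ equal $1$ with probability at most $2^{1-n}$.
So the law of $A_x\cap B_y$ is within $2^{1-n}$ of a law that depends only on $f(x,y)$.
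The parity of $|A_x\cap B_y|$ equals $f(x,y)$.
For general $\mathcal O$, write its elements in binary and take disjoint unions of independent constructions, one for each bit.

Next, assign a different large prime $Q_t$ to each element $t$ of the ground set, and let $Q=\prod_tQ_t$.
Define $\bar\alpha_x\in\{0,\dots,Q-1\}$ to have residue $0$ modulo $Q_t$ for $t\in A_x$, and independent uniform residues otherwise.
Define $\beta_y$ from $B_y$ in the same way.
Their sum has residue $0$ on $A_x\cap B_y$ and independent uniform residues elsewhere.
At a cost of $\sum_t1/Q_t$ in total variation, we may take the latter to be uniform among nonzero residues.
The sum modulo $Q$ then determines the intersection, and its conditional law depends on nothing else.

Finally, put $\alpha_x=\bar\alpha_x+QJ$, with $J$ uniform on $\{1,\dots,C\}$.
This hides the carry in $\bar\alpha_x+\beta_y$ up to an error $1/C$.
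Taking $n$, the primes and $C$ large makes the total error at most $\eta$.
\end{proof}

\end{document}
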